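\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\byd}{\stackrel{\rm d}{\longrightarrow}}
\newcommand{\byp}{\stackrel{\rm P}{\longrightarrow}}
\newcommand{\h}{{\bf H}}
\newcommand{\li}{{\rm Lip}}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm P}}
\newcommand{\F}{{\rm F}}
\newcommand{\dd}{{\rm d}}
\newcommand{\head}[1]{\begin{center}{\sc #1}\end{center}}
\newcommand{\sub}[1]{\begin{center}{\it #1}\end{center}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE OPTIMALITY AND LIMIT THEOREMS FOR
SEMI-LINEAR AUTOREGRESSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small Weighted estimators of the parameter $a$ in the equation
$\xi_k=af(\xi_{k-1})+\epsilon_k$ with martingale noise, and in its
continuous-time analogue, are studied. The three theorems of Ivanenko
on these estimators are given short self-contained proofs. Both
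optimality conditions follow from one quadratic identity. The limit
theorem is reduced to bounded sequences by observing that the distance
$d$ from $\xi$ to the bounded functions of finitely many noise terms
satisfies $d\le\rho d$ with $\rho<1$. Some inaccuracies in the original
statements are corrected.}
\end{quote}

\head{1. Introduction}

\sub{Discrete time}

Let $(\F_k,\ k\ge0)$ be a flow of $\sigma$-algebras, $\F_\infty$ the
$\sigma$-algebra it generates, and
\begin{equation}\label{model}
 \xi_k=af(\xi_{k-1})+\epsilon_k,\qquad k\ge1 .
\end{equation}
Here $f$ is a known Borel function, $a$ is an unknown number, $\xi_0$
is $\F_0$-measurable, and $(\epsilon_k)$ is a square integrable
martingale difference. Put $\sigma_k^2=\E(\epsilon_k^2|\F_{k-1})$.

We write $\li(C)$ for the set of $C$-Lipschitz functions vanishing at
$0$. A {\it weight} of class $\h(C)$ is a sequence of random functions
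$h_k\in\li(C)$ such that $h_k(x)$ is $\F_k$-measurable for each $x$.
The union of these classes is the vector space $\h$. A weight defines
the estimator
$$
 \check a_n=\sum_{k=0}^{n-1}\xi_{k+1}h_k(\xi_k)\Big/
 \sum_{k=0}^{n-1}f(\xi_k)h_k(\xi_k),
$$
which we set equal to $0$ if the denominator vanishes. In [1], $h_k(x)$
is required to be $\F_{k-1}$-measurable. Our lemmas and theorems hold
with the same proofs under either convention. The corollaries use the
wider one, since the optimal weight involves $\sigma_{k+1}^2$.

\sub{Continuous time}

Let $\dd\xi=-af(\xi)\dd t+\dd\eta$, where $\eta$ is a locally square
integrable martingale with quadratic characteristic $m$. The paths of
$\xi$ are c\`adl\`ag and those of $f(\xi)$ are locally integrable. Now
$\h(C)$ consists of the predictable random functions $h(t,x)$ with
$h(t,\cdot)\in\li(C)$, and
$$
 \check a_T=-\int_0^Th(t,\xi(t-))\dd\xi(t)\Big/
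 \int_0^Tf(\xi(t))h(t,\xi(t))\dd t .
$$

Ivanenko [1] obtained necessary conditions for a weight to minimize the
pre-limit variance of these estimators (Theorems 1 and 2 there), and
found the limit law of $\check a_n$ without assuming stationarity or
ergodicity (Theorem 3 there). The first two proofs differentiate the
variance. The third iterates (\ref{model}) and estimates tails with
three cut-off parameters. It takes from Yurachkivsky and Ivanenko [2] a
uniform convergence result, two tail estimates and the limit theorem
for the estimator itself. We know of no later proof.

Our aim is to prove all three theorems directly, keeping their
numbering. For Theorems 1 and 2 the gain is modest: one argument
without derivatives gives both, and also the converse. It is the
classical orthogonality argument of the theory of estimating functions
(Godambe [3], Heyde [4, Ch.~2]), where the optimal weight is also well
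known.

The main simplification concerns Theorem 3. Approximation of a
contracting system by functions of finitely many noise terms is used in
[1] and is treated systematically by P\"otscher and Prucha [5, Ch.~6].
We make the approximants {\it bounded}, obtain them from a single step
of (\ref{model}), and use them for the numerator of the estimator as
well as for the denominator. Then no tail estimate for $\xi$ is needed.
The bounded case is settled by the classical exponential argument for
martingales (cf.\ Brown [6]), which here requires no stopping times and
is written out in full. No result of [1] or [2], and no martingale limit
theorem, is used.

\head{2. The main results}

For $g,h\in\h$ put, in discrete time,
$$
 B(g,h)=\frac1n\sum_{k=0}^{n-1}\sigma_{k+1}^2g_k(\xi_k)h_k(\xi_k),
 \qquad L(h)=\frac1n\sum_{k=0}^{n-1}f(\xi_k)h_k(\xi_k),
$$
and, in continuous time,
$$
 B(g,h)=\frac1T\int_0^Tg(t,\xi(t))h(t,\xi(t))\dd m(t),\qquad
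 L(h)=\frac1T\int_0^Tf(\xi(t))h(t,\xi(t))\dd t .
$$
The functionals $V_n$ and $V_T$ of [1] are both given by
$V(h)=B(h,h)/L(h)^2$, with $V(h)=\infty$ where $L(h)=0$. A weight
$\tilde h$ with $L(\tilde h)\ne0$ a.s.\ is called {\it optimal} if
$V(\tilde h)\le V(h)$ a.s.\ for each $h\in\h$.
\medskip

\noindent{\bf Lemma 1.} {\it A weight $\tilde h$ with
$L(\tilde h)\neq0$ a.s.\ is optimal if and only if, for each $g\in\h$,}
\begin{equation}\label{crit}
 B(\tilde h,g)L(\tilde h)=L(g)B(\tilde h,\tilde h)\quad\mbox{\it a.s.}
\end{equation}

\noindent{\it Proof.} Put $\Phi(g,h)=B(g,h)-V(\tilde h)L(g)L(h)$.
Optimality says that $\Phi(h,h)\ge0$ for each $h$, and (\ref{crit})
says that $\Phi(\tilde h,g)=0$. Since $\Phi(\tilde h,\tilde h)=0$,
$$
 \Phi(g+j\tilde h,\,g+j\tilde h)=\Phi(g,g)+2j\,\Phi(\tilde h,g),
 \qquad j\in\mathbb R .
$$
If $\tilde h$ is optimal, then a.s.\ this is nonnegative for all
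integers $j$, so $\Phi(\tilde h,g)=0$. Conversely, fix $\omega$ with
$\Phi(\tilde h,g)=0$ and take $j=-L(g)/L(\tilde h)$. Then
$L(g+j\tilde h)=0$, so
$\Phi(g,g)=B(g+j\tilde h,g+j\tilde h)\ge0$. \hfill$\Box$

\sub{Discrete time}

\noindent{\bf Theorem 1.} {\it Let $\tilde h$ be optimal,
$\tilde\mu_i=\tilde h_i(\xi_i)$ and $0\le k<n$. Then
\begin{equation}\label{eq1}
 \sigma_{k+1}^2\tilde\mu_k\sum_{i=0}^{n-1}f(\xi_i)\tilde\mu_i
 =f(\xi_k)\sum_{i=0}^{n-1}\sigma_{i+1}^2\tilde\mu_i^2
\end{equation}
a.s.\ on $\{\xi_k\neq0\}$, and a.s.\ on the whole space if $f(0)=0$.}
\smallskip

\noindent{\it Proof.} For $g_i(x)=xI\{i=k\}$, equality (\ref{crit}) is
(\ref{eq1}) multiplied by $\xi_k/n^2$. If $\xi_k=0$ and $f(0)=0$, both
sides of (\ref{eq1}) vanish. \hfill$\Box$
\smallskip

The case $\xi_k=0\ne f(0)$ is not excluded in [1], but (\ref{eq1}) can
fail there; see Section 4.

\sub{Continuous time}

\noindent{\bf Theorem 2.} {\it Let $\tilde h$ be optimal. Then for each
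$g\in\h$, with $\tilde h$ and $g$ evaluated at $(t,\xi(t))$,}
$$
 \int_0^T\tilde hg\,\dd m\int_0^Tf(\xi)\tilde h\,\dd t
 =\int_0^Tf(\xi)g\,\dd t\int_0^T\tilde h^2\,\dd m\quad\mbox{\it a.s.}
$$

\noindent{\it Proof.} This is (\ref{crit}) multiplied by $T^2$.
\hfill$\Box$
\medskip

\noindent{\bf Corollary 1.} {\it Let $f\in\li(C)$ and $q>0$. In discrete
time, assume $\sigma_k^2\ge q$ and put $h_k^*=f/\sigma_{k+1}^2$. In
continuous time, assume $\dd m=\dot m\,\dd t$ with predictable
$\dot m\ge q$ and put $h^*=f/\dot m$. Then
$V(h)\ge V(h^*)=1/L(h^*)$ a.s.\ for each $h\in\h$.}
\smallskip

\noindent{\it Proof.} We have $h^*\in\h(C/q)$ and $B(h^*,g)=L(g)$, so
(\ref{crit}) holds. The converse part of Lemma 1 was argued at a fixed
$\omega$, so it applies where $L(h^*)\neq0$. Elsewhere $L$ vanishes
identically and all three quantities are infinite. \hfill$\Box$

\head{3. The limit theorem}

From now on time is discrete and the weight $h$ is fixed. As in [1], we
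assume
\smallskip

\noindent{\bf A.} $f\in\li(C)$, $\rho:=|a|C<1$ and $h\in\h(C_1)$. There
is an $\F_0$-measurable random variable $\upsilon$ with
$\sigma_k^2\le\upsilon$ for all $k$. Finally,
$$
 \delta_N:=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n
 \E\epsilon_k^2I\{|\epsilon_k|>N\}\to0\quad\mbox{as }N\to\infty .
$$

For an adapted sequence $x=(x_k)$ denote
$$
 Q_n(x)=\frac1n\sum_{k=0}^{n-1}f(x_k)h_k(x_k),\qquad
 G_n(x)=\frac1n\sum_{k=0}^{n-1}\sigma_{k+1}^2h_k(x_k)^2,
$$
$$
 M_n(x)=\sum_{k=0}^{n-1}\epsilon_{k+1}h_k(x_k).
$$
We omit the argument when $x=\xi$. Thus $V_n=G_n/Q_n^2$ and
$\check a_n-a=M_n/(nQ_n)$ wherever $Q_n\ne0$.

Put $\epsilon_k=0$ for $k\le0$. A sequence $z$ is called {\it simple} if
$z_k=\alpha(\epsilon_{k-r+1},\ldots,\epsilon_k)$ for all $k$, with some
$r\ge1$ and some bounded Borel function $\alpha$. Our second assumption
is
\smallskip

\noindent{\bf CP.} For each simple $z$, the sequences $Q_n(z)$ and
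$G_n(z)$ converge in probability.
\medskip

\noindent{\bf Theorem 3.} {\it Under {\bf A} and {\bf CP}, the pair
$(G_n,Q_n)$ converges in probability to some $(G,Q)$. If $Q\ne0$ a.s.,
then $V_n\byp V:=G/Q^2$ and, in the sense of finite-dimensional
distributions,
\begin{equation}\label{clt}
 t\sqrt n\,(\check a_{[nt]}-a)\byd\beta(t):=Q^{-1}\sqrt G\,W(t),
 \qquad t\ge0,
\end{equation}
where $W$ is a Wiener process independent of $(G,Q)$. In particular,
$\beta$ is a continuous local martingale with $\beta(0)=0$ and
$\langle\beta\rangle(t)=tV$.}
\medskip

\noindent{\bf Remark.} This covers Lemma 1, Corollary 3 and Theorem 3
of [1], with two necessary corrections.

(i) Condition {\bf CP} is a part of conditions CP1 and CP2 of [1].
Those conditions together give convergence in probability of the
averages over $k$ of
$$
 \alpha_k(\epsilon_{k-r+1},\ldots,\epsilon_k)\quad\mbox{and}\quad
 \sigma_k^2\alpha_k(\epsilon_{k-r+1},\ldots,\epsilon_k)
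$$
for every $r$ and every uniformly bounded sequence $(\alpha_k)$. Take
$\alpha_k=(fh_k)\circ\alpha$ in the first average, and
$\alpha_k=h_{k-1}^2\circ\alpha$, with an idle last argument, in the
second. Up to terms of order $1/n$, we get $Q_n(z)$ and $G_n(z)$. If
$h$ is random, so are these $\alpha_k$, just as in the proof in [1].

We keep only these instances because, for {\it all} sequences
$(\alpha_k)$, the requirement can never be met: take constants with
divergent averages. So the statement of [1], read literally, is vacuous.
Condition {\bf CP} is not, as Section 4 shows.

(ii) The factor $t$ in (\ref{clt}) is missing in [1]. It has no effect
at $t=1$, but it cannot be dropped for other $t$; see Section 4.
\medskip

We turn to the proof. Given $t_1,\ldots,t_p>0$ and real
$\theta_1,\ldots,\theta_p$, put
$$
 S_n(x)=\frac1{\sqrt n}\sum_j\theta_jM_{[nt_j]}(x),\qquad
 \kappa=\sum_{j,l}\theta_j\theta_l\min(t_j,t_l)\ge0 .
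$$
Call $x$ {\it regular} if $(G_n(x),Q_n(x))$ has a limit $(G(x),Q(x))$
in probability and
\begin{equation}\label{reg}
 \E Ue^{iS_n(x)}\to\E Ue^{-\kappa G(x)/2}
\end{equation}
for all $t_j,\theta_j$ and all bounded $\F_\infty$-measurable $U$.

We shall show that $\xi$ is regular. It is enough to do so under each
measure $\pr(\,\cdot\,|\,\Omega_K)$, where
$\Omega_K=\{|\xi_0|\le K,\ \upsilon\le K\}$, because
$\pr(\Omega_K)\to1$. Since $\Omega_K\in\F_0$, this conditioning
preserves all the assumptions. So {\it we may and do assume that
$|\xi_0|\le K$ and $\sigma_k^2\le K$.}

On sequences of square integrable variables we use the seminorm
$$
 \|x\|=\limsup_{n\to\infty}
 \Big(\frac1n\sum_{k=0}^{n-1}\E x_k^2\Big)^{1/2}.
$$
It is unchanged by a shift of the index or by altering finitely many
terms.
\medskip

\noindent{\bf Lemma 2.} {\it The distance
$d=\inf\{\|\xi-z\|:z\mbox{ is simple}\}$ equals zero.}
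\smallskip

\noindent{\it Proof.} By (\ref{model}),
$(\E\xi_k^2)^{1/2}\le\rho(\E\xi_{k-1}^2)^{1/2}+K^{1/2}$, so
$d\le\|\xi\|<\infty$. If $z$ is simple, then so is
$z_k'=af(z_{k-1})+\epsilon_kI\{|\epsilon_k|\le N\}$. Subtracting this
from (\ref{model}), we get
$$
 d\le\|\xi-z'\|\le\rho\|\xi-z\|+\delta_N^{1/2}.
$$
Let $N\to\infty$ and take the infimum over $z$. Then $d\le\rho d$, so
$d=0$. \hfill$\Box$
\medskip

\noindent{\bf Lemma 3.} {\it Every simple sequence $z$ is regular.}
\smallskip

\noindent{\it Proof.} By {\bf CP}, only (\ref{reg}) needs checking.
Below, $c$ stands for constants independent of $n$, $k$ and $N$. With
$\nu=[n\max t_j]$, we have $S_n(z)=X_1+\dots+X_\nu$, where
$$
 X_k=n^{-1/2}\epsilon_kh_{k-1}(z_{k-1})\sum_j\theta_jI\{k\le nt_j\}
$$
is a martingale difference. As $z$ is bounded,
$|X_k|\le cn^{-1/2}|\epsilon_k|$ and
$s_k:=\E(X_k^2|\F_{k-1})\le c/n$. Moreover, with
$n_{jl}=[n\min(t_j,t_l)]$,
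\begin{equation}\label{qv}
 \sum_{k=1}^\nu s_k=\sum_{j,l}\theta_j\theta_l\frac{n_{jl}}n
 G_{n_{jl}}(z)\byp\kappa G(z).
\end{equation}

The variables $Z_k=\exp\sum_{j\le k}(iX_j+s_j/2)$, $k\le\nu$, are
bounded by a constant, and
$$
 Z_k-Z_{k-1}=Z_{k-1}e^{s_k/2}\big(e^{iX_k}-e^{-s_k/2}\big).
$$
We have $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)$ for real $y$, and
$|e^{-s/2}-1+s/2|\le s^2$ for $s\ge0$. Therefore
\begin{align*}
 \sum_{k=1}^\nu\E\big|\E(Z_k-Z_{k-1}|\F_{k-1})\big|
 &\le c\sum_{k=1}^\nu\E\big(\min(X_k^2,|X_k|^3)+s_k^2\big)\\
 &\le c\Big(\frac{N^3}{\sqrt n}+\frac1n\sum_{k=1}^\nu
 \E\epsilon_k^2I\{|\epsilon_k|>N\}+\frac1n\Big).
\end{align*}
The upper limit in $n$ is at most $c\delta_N$ for every $N$, so the
left-hand side tends to zero.

Hence $\E U(Z_\nu-Z_l)\to0$ for fixed $l$ and bounded $\F_l$-measurable
$U$. Also $Z_l\to1$ boundedly as $n\to\infty$, so $\E UZ_\nu\to\E U$.
Such $U$, over all $l$, are dense in $L^1(\F_\infty)$, and $Z_\nu$ is
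uniformly bounded. Thus $\E UZ_\nu\to\E U$ for all bounded
$\F_\infty$-measurable $U$. Apply this to $Ue^{-\kappa G(z)/2}$. By
(\ref{qv}), $Z_\nu e^{-\kappa G(z)/2}-e^{iS_n(z)}\to0$ boundedly in
probability, and (\ref{reg}) follows. \hfill$\Box$
\medskip

\noindent{\it Proof of Theorem 3.} Let $z$ be simple, with
$\|\xi-z\|\le1$. Now $c$ stands for constants independent of $z$. Since
$f$ and $h_k$ are Lipschitz and vanish at $0$,
$$
 |f(x)h_k(x)-f(y)h_k(y)|+|h_k(x)^2-h_k(y)^2|\le c|x-y|(|x|+|y|).
$$
By orthogonality of martingale differences,
$$
 \E\big(M_n-M_n(z)\big)^2\le KC_1^2\sum_{k=0}^{n-1}\E(\xi_k-z_k)^2 .
$$
These two bounds and the Cauchy--Schwarz inequality give
\begin{equation}\label{cont}
 \limsup_{n\to\infty}\E\big(|Q_n-Q_n(z)|+|G_n-G_n(z)|+|S_n-S_n(z)|\big)
 \le c\|\xi-z\| .
\end{equation}
By Lemma 2, the right-hand side can be made arbitrarily small.

The sequences $Q_n(z)$ and $G_n(z)$ are bounded, so by {\bf CP} they
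converge in $L^1$. By (\ref{cont}), $Q_n$ and $G_n$ are then Cauchy in
$L^1$, and their limits $Q$ and $G$ satisfy
$\E|G-G(z)|\le c\|\xi-z\|$. The functions $e^{iy}$ on $\mathbb R$ and
$e^{-\kappa y/2}$ on $\mathbb R_+$ are Lipschitz. So for $|U|\le1$,
Lemma 3 and (\ref{cont}) yield
$$
 \limsup_{n\to\infty}\big|\E Ue^{iS_n}-\E Ue^{-\kappa G/2}\big|
 \le c\|\xi-z\| .
$$
Thus $\xi$ is regular, and we return to the original measure.

Take $U=e^{i(uG+wQ)}$ in (\ref{reg}), with $u,w$ real. The resulting
convergence of characteristic functions says that
$$
 \big(G,\,Q,\,n^{-1/2}M_{[n\,\cdot]}\big)\byd
 \big(G,\,Q,\,\sqrt G\,W(\cdot)\big).
$$
Let $Q\ne0$ a.s. Then $V_n\byp V$. For $t>0$ we have $Q_{[nt]}\byp Q$
and, with probability tending to one,
$$
 t\sqrt n\,(\check a_{[nt]}-a)
 =\frac{nt}{[nt]}\cdot\frac{n^{-1/2}M_{[nt]}}{Q_{[nt]}} .
$$
Slutsky's lemma gives (\ref{clt}); at $t=0$ both sides are zero.
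\hfill$\Box$
\medskip

\noindent{\bf Corollary 2.} {\it Let $\sigma_k^2\ge q>0$, and let both
$h$ and $h^*$ satisfy all the assumptions of Theorem 3. Then their
limiting variances $V$ and $V^*$ satisfy $V\ge V^*$ a.s., and $1/V^*$
is the limit in probability of
$n^{-1}\sum_{k<n}f(\xi_k)^2/\sigma_{k+1}^2$.}
\smallskip

\noindent{\it Proof.} Let $n\to\infty$ in Corollary 1. \hfill$\Box$

\head{4. Examples}

1. Let $(\epsilon_k,\sigma_k^2)$, $k\ge1$, be stationary, not
necessarily ergodic. Let $h_k$ be a fixed nonrandom function, or let
$h=h^*$. For simple $z$, the summands of $Q_n(z)$ and $G_n(z)$ with
$k\ge r$ form integrable stationary sequences. So {\bf CP} holds by
Birkhoff's theorem.
\smallskip

In the next two examples $a=0$, the $\epsilon_k$ are independent
symmetric signs, and the flow is the one they generate.
\smallskip

2. Let $f(x)=x$, $\xi_0=1$ and $h_k(x)=c_kx$. If $c_k\equiv1$, then
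$V=1$ and $\check a_n$ is the average of $n$ independent signs. Hence
$\sqrt n\,\check a_{[nt]}$ has limiting variance $1/t$ rather than $t$,
and the factor $t$ in (\ref{clt}) is needed.

If instead $c_k\in\{1,2\}$ and $p_n$ is the frequency of twos among
$c_0,\ldots,c_{n-1}$, then $V_n=(1+3p_n)/(1+p_n)^2$. This diverges when
$p_n$ has both $0$ and $1/2$ as limit points. So even for this noise, a
condition involving the weight, such as {\bf CP}, cannot be avoided.
\smallskip

3. Let $f\equiv1$, $\xi_0=0$ and $n=2$. Then $V_2(h)=2$ whenever
$h_1(\xi_1)\ne0$, so $\tilde h_k(x)=x$ is optimal. For $k=0$, equation
(\ref{eq1}) would read $0=1$. Thus the exception in Theorem 1 is
necessary.

\head{Bibliography}

{\small
\begin{enumerate}
\item Ivanenko D., {\it Asymptotically optimal estimator of the
parameter of semi-linear autoregression,} arXiv:0707.1384 (2007).

\item Yurachkivsky A.~P., Ivanenko D.~O., {\it Matrix parameter
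estimation in an autoregression model,} Theory of Stochastic Processes
{\bf 12(28)}, no.~1--2 (2006), 154--161.

\item Godambe V.~P., {\it The foundations of finite sample estimation
in stochastic processes,} Biometrika {\bf 72} (1985), 419--428.

\item Heyde C.~C., {\it Quasi-likelihood and its application,}
Springer, New York (1997).

\item P\"otscher B.~M., Prucha I.~R., {\it Dynamic nonlinear
econometric models: asymptotic theory,} Springer, Berlin (1997).

\item Brown B.~M., {\it Martingale central limit theorems,} Ann. Math.
Statist. {\bf 42} (1971), 59--66.
\end{enumerate}}

\end{document}
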